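# A short proof of consistency and asymptotic normality in network models with a differentially private degree sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo and Qin (2022) studied the moment estimator in undirected network models with independent edges when the degrees are released with discrete Laplace noise. We give a short, self-contained proof of their asymptotic results. It rests on one entrywise contraction inequality, used first in the maximum norm and then in expectation. Their consistency theorem is obtained under their hypotheses, with an improved error bound. Their normality theorem is obtained under the same hypotheses together with their conditions on the covariance and marginal normality of the degrees and on the noise. Their second-derivative conditions are not needed. For normality we add the condition $M/m=o(n)$, where $n$ is the number of vertices and $m,M$ bound the off-diagonal entries of the Jacobian. This condition follows from the others when $m=O(n^3)$, and an example shows that the published statement is false without it.

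**AMS 2000 subject classifications:** Primary 62E20; secondary 62F12.

**Keywords and phrases:** Asymptotic normality, Consistency, Contraction, Degree sequence, Differential privacy.

## 1. INTRODUCTION

The degrees of a social network can reveal sensitive relationships. Differential privacy [Dwork et al. (2006)] limits this risk by perturbing the degrees before release. The analyst must then estimate one parameter for each vertex from noisy data, in a dimension that grows with the network.

For the β-model without noise, Chatterjee, Diaconis and Sly (2011) proved consistency by a fixed-point argument, and Yan and Xu (2013) proved asymptotic normality. Yan, Qin and Wang (2016) treated moment estimators for general edge distributions. Noisy degrees were considered by Karwa and Slavković (2016) for the β-model, by Fan, Zhang and Yan (2020) for finitely many edge weights, and by Luo et al. (2021) for sub-Gamma noise. Luo and Qin (2022) gave a unified result for general edge distributions, which is the subject of this paper.

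Their proof follows the usual route for these models. It combines the Newton–Kantorovich theorem, an entrywise approximation to the inverse Jacobian [Yan and Xu (2013), Yan, Zhao and Qin (2015)], a covariance calculation for the approximation error, and a second-order Taylor estimate. Wang, Zhang and Yan (2022) obtain a sharper consistency rate in a model with covariates, also using Newton's method and the approximate inverse. Hillar and Wibisono (2013) take a different route to consistency in maximum entropy models. They use the sharp inverse norm bound of Hillar, Lin and Wibisono (2013), whose proof is a long extremal argument.

Our proof has three parts.

1. A few lines give the Hillar–Lin–Wibisono bound up to a constant factor.
2. The estimator is the fixed point of a map that contracts entry by entry, through a nonrandom matrix. This gives existence and consistency.
3. Taking expectations in the same inequality shows that each coordinate is asymptotically linear. This gives normality without a second Taylor expansion.

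Beyond calculus, the argument uses only Banach's fixed point theorem, Markov's inequality and Slutsky's lemma.

Several ingredients are classical. The fixed-point map is the one used to prove the inverse function theorem, and matrix-valued Lipschitz bounds are the P-contractions of Ortega and Rheinboldt (1970). Removing shared edges to make finitely many degrees independent is also standard; see, for example, Wang, Zhang and Yan (2022). To our knowledge, the short proof in the first part and the use of the contraction in the third are new.

The normality theorem of Luo and Qin needs two qualifications. We read it under the hypotheses of their consistency theorem, as their proof does. We also require $M/m=o(n)$, which their hypotheses imply when $m=O(n^3)$. Without either qualification the statement has a counterexample.

Section 2 describes the model and the estimator. Section 3 states the results. Section 4 gives an application and the two counterexamples, and Section 5 is a brief discussion. The proofs are in the Appendix; the main argument is Sections 6.1–6.3.

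## 2. ESTIMATION FROM A DIFFERENTIALLY PRIVATE DEGREE SEQUENCE

Consider an undirected graph without loops on $n\ge3$ vertices. The edge weights $a_{ij}=a_{ji}$, $i<j$, are independent. The law of $a_{ij}$ depends on the parameter $\alpha\in\mathbb R^n$ only through $\theta_{ij}=\alpha_i+\alpha_j$, and its mean is $\mu(\theta_{ij})$. The degrees are $d_i=\sum_{j\ne i}a_{ij}$.

### 2.1 Differential privacy

The released sequence is $\tilde d=d+e$. The $e_i$ are independent of each other and of the graph, with

$$P(e_i=t)=\frac{1-\lambda}{1+\lambda}\lambda^{|t|},\qquad t\in\mathbb Z,\quad \lambda=\exp(-\epsilon_n/2).$$

For binary graphs this mechanism is $\epsilon_n$-edge differentially private [Karwa and Slavković (2016), Lemma 1].

The noise has mean zero and variance $\sigma^2=2\lambda/(1-\lambda)^2$. Luo and Qin measure it by a sub-exponential parameter $\kappa$, meaning that $(E|e_i|^p)^{1/p}\le\kappa p$ for all $p\ge1$. Taking $p=2$ gives $\sigma\le2\kappa$.

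### 2.2 Estimation

For $\beta\in\mathbb R^n$ put

$$F_i(\beta)=\tilde d_i-\sum_{j\ne i}\mu(\beta_i+\beta_j),\qquad i=1,\dots,n.$$

The estimator $\hat\alpha$ is a zero of $F=(F_1,\dots,F_n)^\top$. As in Luo and Qin (2022), the zero in question is the one near $\alpha$. We write

$$y=F(\alpha)=\tilde d-E(d).$$

## 3. ASYMPTOTIC RESULTS

### 3.1 Notation

For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. Absolute values and the relation $\le$ are applied entrywise to vectors and matrices. We write $A\preceq B$ when $B-A$ is positive semidefinite.

The class $\mathbf L_n(m,M)$ consists of the symmetric matrices $V=(v_{ij})$ with

$$0<m\le v_{ij}\le M\quad(i\ne j),\qquad v_{ii}=\sum_{j\ne i}v_{ij}.$$

Given positive numbers $m,M,\phi_1,\Delta$, all of which may depend on $n$, set

$$\ell=(n-2)m,\qquad r=\frac{4\Delta}{\ell},\qquad \eta=\frac{8(n-1)\phi_1r}{\ell}.$$

Thus $r$ is of order $\Delta/(mn)$, and $\eta$ is of order $\phi_1\Delta/(m^2n)$.

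### 3.2 Main results

We keep the labels of Luo and Qin. Consistency uses the following conditions.

**(C3)** The Jacobian satisfies $\|F'(\beta)-F'(\beta')\|_\infty\le(n-1)\phi_1\|\beta-\beta'\|_\infty$ on the cube $\{\beta:\|\beta-\alpha\|_\infty\le2r\}$.

**(C4)** $P(\|y\|_\infty\le\Delta)\to1$.

**(C5)** Either $F'(\alpha)$ or $-F'(\alpha)$ belongs to $\mathbf L_n(m,M)$. We call this matrix $V$.

Normality uses two more.

**(C1)** $\operatorname{Var}(d)=V$.

**(C2)** For each fixed $i$, $(d_i-Ed_i)/\sqrt{v_{ii}}$ converges in law to $N(0,1)$.

**Remark 1.** Luo and Qin take $\Delta=\phi_2\{\sqrt{(n-1)\log(n-1)}+\kappa_0\log(n+1)\}$, and their (C7) only specifies $\kappa_0$. Here $\Delta$ is arbitrary. They do not name the set on which (C3) holds, but their proof uses a ball with radius of order $r_0$, defined below, and $r=O(r_0)$. They write $V$ both for the Jacobian and for $\operatorname{Var}(d)$, and (C1) makes this identification explicit.

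**Theorem 1 (Consistency).** *Assume (C3)–(C5), and that $\eta\le1/2$ for large $n$. With probability tending to one, $F$ has exactly one zero $\hat\alpha$ with*

$$\|\hat\alpha-\alpha\|_\infty\le r=\frac{4\Delta}{(n-2)m}.$$

*In particular, $\hat\alpha$ is uniformly consistent if $r\to0$.*

**Theorem 2 (Asymptotic normality).** *Assume (C1)–(C5) and*

$$\eta\sqrt{M/m}\to0,\qquad M+\sigma^2=o(nm).$$

*Then, for every fixed $k$, the estimator of Theorem 1 satisfies*

$$\big(\sqrt{v_{11}}(\hat\alpha_1-\alpha_1),\dots,\sqrt{v_{kk}}(\hat\alpha_k-\alpha_k)\big)\xrightarrow{d}N(0,I_k).\tag{3.1}$$

The growth conditions in the consistency theorem of Luo and Qin, their (3.6) and (3.7), are

$$r_0:=\frac{M^2\Delta}{m^3(n-1)}\to0,\qquad \frac{M^4\phi_1\Delta}{m^6(n-1)}\to0.\tag{3.2}$$

**Corollary 1 (The theorems of Luo and Qin).** *Assume (C3)–(C5) and (3.2).*

*(a) With probability tending to one $\hat\alpha$ exists, and $\|\hat\alpha-\alpha\|_\infty=O_p(r_0)=o_p(1)$.*

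*(b) If also (C1) and (C2) hold, $\kappa^2M/m^2=o(n)$ and $M/m=o(n)$, then (3.1) holds. The condition $M/m=o(n)$ follows from the others when $m=O(n^3)$.*

**Remark 2.** The bound in Theorem 1 improves on $r_0$ by a factor of order $(M/m)^2$. Part (b) omits two hypotheses of Luo and Qin. The first is

**(C6)** $|\mu''|=O_p(\phi_3)$, uniformly on the segments joining $\theta_{ij}$ to $\hat\alpha_i+\hat\alpha_j$.

The second is their (3.9), which reads

$$\frac{M^6\phi_3\Delta^2}{\phi_2\,m^9(n-1)^2}\to0.\tag{3.3}$$

One could also read their normality theorem as assuming only the conclusion of part (a), rather than its hypotheses. On that reading (3.3) is too weak, as Section 4.3 shows. Our argument then gives the following replacement.

**Proposition 1.** *Assume (C1), (C2), (C5) and $M+\sigma^2=o(nm)$. Suppose that a zero $\hat\alpha$ exists with probability tending to one, and satisfies (C6) and $\|\hat\alpha-\alpha\|_\infty=O_p(r_0)$. If $\phi_3r_0M^{1/2}/m^{3/2}\to0$, then (3.1) holds.*

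## 4. APPLICATIONS

### 4.1 The β-model

Let the edges be Bernoulli with $\mu(t)=e^t/(1+e^t)$, and let $|\theta_{ij}|\le Q_n$. Then (C1), (C3) and (C5) hold with $m=e^{-Q_n}/4$, $M=1/4$ and $\phi_1=1$. Hoeffding's inequality and the bound $P(|e_i|>t)\le2\lambda^t$ give (C4) with

$$\Delta=\sqrt{n\log n}+4\epsilon_n^{-1}\log n.$$

Also $\sigma^2\le8/\epsilon_n^2$. The edges are bounded, so (C2) holds whenever $nm\to\infty$. Theorems 1 and 2 give the following.

**Corollary 2.** *If $e^{2Q_n}\Delta=o(n)$, then $\hat\alpha$ exists with probability tending to one and $\|\hat\alpha-\alpha\|_\infty=O_p(e^{Q_n}\Delta/n)=o_p(1)$. If $e^{5Q_n/2}\Delta=o(n)$ and $e^{Q_n}=o(n\epsilon_n^2)$, then (3.1) holds.*

With the same constants, (3.2) would require $e^{6Q_n}\Delta=o(n)$.

### 4.2 Poisson weights: the condition $M/m=o(n)$ cannot be dropped

Fix $\epsilon_n$, and let the edges be Poisson with $\mu(t)=e^t$. Take $\alpha_1=\alpha_2=n+2\log n$ and $\alpha_j=n$ for $j\ge3$. Then $m=e^{2n}$ and $M=n^4e^{2n}$.

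Conditions (C1)–(C6) hold with $\phi_1,\phi_3=O(M)$ and, by Chebyshev's inequality, $\Delta=n^2\sqrt M$. The expressions in (3.2) and (3.3), and $\kappa^2M/m^2$, are each at most a power of $n$ times $e^{-n}$. So every hypothesis of Luo and Qin is met.

Put $N=(n-2)n^2e^{2n}$. Subtracting the first two estimating equations and using Theorem 1 gives

$$\tilde d_1-\tilde d_2=(e^{\hat\alpha_1}-e^{\hat\alpha_2})\sum_{j\ge3}e^{\hat\alpha_j}=(1+o_p(1))\,N(\hat\alpha_1-\hat\alpha_2).$$

The left side is the difference of two independent Poisson($N$) variables, plus noise of bounded variance. Hence $\sqrt{N/2}\,(\hat\alpha_1-\hat\alpha_2)$ is asymptotically standard normal. But $v_{11}=v_{22}\ge M\ge nN$, so $\sqrt{v_{11}}(\hat\alpha_1-\hat\alpha_2)$ is not tight. Thus (3.1) fails for $k=2$.

### 4.3 Gaussian weights: consistency and (3.3) do not imply (3.1)

Fix $\epsilon_n$, and let

$$\mu(t)=2t-\int_0^t\cos(u^2)\,du,\qquad a_{ij}\sim N\big(\mu(\theta_{ij}),\mu'(\theta_{ij})\big).$$

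Take every $\alpha_i=\theta/2$, where $\theta>0$ and $\theta^2=2\pi\lceil n^{3/2}\rceil$. Then (C1), (C2), (C4) and (C5) hold with $m=M=1$ and $\phi_2=3$.

Since $1\le\mu'\le3$, Lemma 1 below shows that $-F$ is the gradient of a strongly convex function. So $F$ has a unique zero $\hat\alpha=\alpha+x$. Moreover,

$$y=Wx,\qquad W=-\int_0^1F'(\alpha+tx)\,dt\in\mathbf L_n(1,3),$$

and Lemma 1 gives $\|x\|_\infty=O_p(r_0)=o_p(1)$. As $|\mu''(t)|\le2|t|$, conditions (C6) and (3.3) hold with $\phi_3=n^{3/4}$.

Integration by parts gives $\mu(\theta+t)-\mu(\theta)=2t+O(1/\theta)$, uniformly for $|t|\le1$. Hence $\|y-2Vx\|_\infty=O_p(n/\theta)$, and Lemma 1 yields

$$\|x-\tfrac12V^{-1}y\|_\infty=O_p(n^{-3/4}).$$

By Section 6.3, applied to the linear term, $\sqrt{v_{11}}(V^{-1}y)_1$ is asymptotically standard normal. So $\sqrt{v_{11}}\,x_1$ converges to $N(0,1/4)$, and (3.1) fails.

## 5. DISCUSSION

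In the general framework of Luo and Qin, normality needs no more smoothness than consistency. The reason is that the linearization error can be bounded in mean for each coordinate, which is enough for a fixed number of coordinates. We do not claim that our conditions are optimal in particular models. For the β-model without noise, for instance, Vojnović and Wang (2026) prove existence under a much weaker condition.

Condition (C1) holds for natural exponential families. Outside that setting the normalization in (3.1) must in general change. Suppose only that $U=\operatorname{Var}(d)\in\mathbf L_n(m,M)$, and that (C2) holds with $u_{ii}$ in place of $v_{ii}$. Then $U\preceq(M/m)V$ by (6.1), so the bounds (6.3) and (6.5) gain a factor $\sqrt{M/m}$. Since $v_{ii}/u_{ii}\le M/m$, the same proof gives joint asymptotic standard normality of $v_{ii}(\hat\alpha_i-\alpha_i)/\sqrt{u_{ii}}$, $i\le k$, provided that (C3)–(C5) hold, $\sigma^2=o(nm)$ and $(M/m)^{3/2}(\eta+n^{-1/2})\to0$.

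## 6. APPENDIX

### 6.1 Preliminaries

**Lemma 1.** *If $n\ge3$ and $V\in\mathbf L_n(m,M)$, then $V\succeq\ell I$ and $\|V^{-1}\|_\infty\le2/\ell$.*

*Proof.* Let $w\in\mathbb R^n$, $s=\sum_iw_i$ and $b=\|Vw\|_\infty$. We have

$$w^\top Vw=\sum_{i<j}v_{ij}(w_i+w_j)^2\ge m\sum_{i<j}(w_i+w_j)^2=\ell\|w\|_2^2+ms^2.\tag{6.1}$$

This proves the first claim. It also gives

$$ms^2\le\sum_i(b|w_i|-\ell w_i^2)\le\frac{nb^2}{4\ell},$$

so $m|s|\le b$, because $n\le4(n-2)$.

Changing the sign of $w$ if necessary, choose $p$ with $w_p=\|w\|_\infty$. Every sum $w_p+w_j$ is then nonnegative, so

$$b\ge\sum_{j\ne p}v_{pj}(w_p+w_j)\ge m\sum_{j\ne p}(w_p+w_j)=\ell w_p+ms\ge\ell\|w\|_\infty-b.\qquad\square$$

Both assertions are due to Hillar, Lin and Wibisono (2013), who obtain the sharp constant $(3n-4)/(2n-2)$ in place of $2$.

### 6.2 Proof of Theorem 1

Replacing $\alpha$ by $-\alpha$ and $\mu(t)$ by $\mu(-t)$ if necessary, assume that $V=-F'(\alpha)$, so that $v_{ij}=\mu'(\theta_{ij})$ for $i\ne j$. Define

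$$g_{ij}(t)=\mu(\theta_{ij}+t)-\mu(\theta_{ij})-v_{ij}t,\qquad h_i(w)=\sum_{j\ne i}g_{ij}(w_i+w_j).$$

Then $F(\alpha+w)=y-Vw-h(w)$. So $\alpha+w$ is a zero of $F$ exactly when $w$ is a fixed point of

$$T(w)=V^{-1}\{y-h(w)\}.$$

Let $K$ be the matrix with entries $k_{ij}=\max_{|t|\le2r}|g'_{ij}(t)|$ for $i\ne j$, and $k_{ii}=\sum_{j\ne i}k_{ij}$. Fix $i$. Choose a vector $u$ with $u_i=0$ and with $u_j$ attaining the maximum that defines $k_{ij}$. The off-diagonal entries in row $i$ of $F'(\alpha)-F'(\alpha+u)$ have absolute values $k_{ij}$. Hence (C3) gives $k_{ii}\le2r(n-1)\phi_1$, and so $\|K\|_\infty\le4r(n-1)\phi_1$.

For $w,w'$ in the cube $[-r,r]^n$, the mean value theorem gives $|h(w)-h(w')|\le K|w-w'|$. Put $H=|V^{-1}|K$. By Lemma 1,

$$|T(w)-T(w')|\le H|w-w'|,\qquad\|H\|_\infty\le\eta.\tag{6.2}$$

The matrix $H$ is nonnegative and nonrandom.

On the event $\mathcal E=\{\|y\|_\infty\le\Delta\}$, Lemma 1 gives $\|T(0)\|_\infty\le r/2$. Since $\eta\le1/2$, (6.2) shows that $T$ is a contraction of the cube into itself. It therefore has a unique fixed point $x$ there. This point is measurable, being the limit of the iterates $T^j(0)$. Take $\hat\alpha=\alpha+x$, and note that $P(\mathcal E)\to1$ by (C4). $\square$

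### 6.3 Proof of Theorem 2

Take $n$ so large that $\eta\le1/2$ and $\sigma^2\le\ell$. Let $z=T(0)=V^{-1}y$, which has mean zero.

*Step 1: the linear term.* By (C1) and Lemma 1, $\operatorname{Var}(y)=V+\sigma^2I\preceq2V$. Hence $\operatorname{Var}(z)\preceq2V^{-1}\preceq(2/\ell)I$, and

$$E|c^\top z|\le\|c\|_2\sqrt{2/\ell}\qquad\text{for every }c\in\mathbb R^n.\tag{6.3}$$

*Step 2: the contraction in expectation.* On $\mathcal E$, (6.2) with $w=x$ and $w'=0$ gives

$$|x-z|\le H|x|\le H|z|+H|x-z|.\tag{6.4}$$

Let $\rho=\max_jE(|x_j-z_j|1_{\mathcal E})$. It is finite because $x$ is bounded on $\mathcal E$. Multiply (6.4) by $1_{\mathcal E}$ and take expectations. As $H$ is nonrandom, (6.3) gives $\rho\le\eta\sqrt{2/\ell}+\eta\rho$. Thus $\rho\le2\eta\sqrt{2/\ell}$.

*Step 3: the expansion.* Row $i$ of $Vz=y$ gives

$$v_{ii}x_i-y_i=v_{ii}(x_i-z_i)-\sum_{j\ne i}v_{ij}z_j.$$

Apply Step 2 to the first term and (6.3) to the second. Since $v_{ii}\le(n-1)M$ and $\sum_{j\ne i}v_{ij}^2\le Mv_{ii}$,

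$$E\left(\Big|\sqrt{v_{ii}}\,x_i-\frac{y_i}{\sqrt{v_{ii}}}\Big|1_{\mathcal E}\right)\le\sqrt{\frac{2M}{\ell}}\,\big(2\eta\sqrt{n-1}+1\big).\tag{6.5}$$

The right side tends to zero by hypothesis. Markov's inequality and $P(\mathcal E)\to1$ now give

$$\sqrt{v_{ii}}\,x_i=y_i/\sqrt{v_{ii}}+o_p(1).$$

*Step 4: the joint limit.* The variables $\xi_i=\sum_{j>k}(a_{ij}-Ea_{ij})$, $i\le k$, involve disjoint sets of edges and are independent. By (C1), $\operatorname{Var}(a_{ij})=\operatorname{Cov}(d_i,d_j)\le M$. Therefore $\xi_i$ differs from each of $d_i-Ed_i$ and $y_i$ by a centred variable with variance at most $kM+\sigma^2=o(v_{ii})$.

By (C2), each $\xi_i/\sqrt{v_{ii}}$ is asymptotically standard normal, and by independence the convergence is joint. Slutsky's lemma gives (3.1). $\square$

### 6.4 Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* Since $M\ge m$, we have $r=O(r_0)$, and (3.2) gives $\eta\sqrt{M/m}\to0$. Part (a) follows from Theorem 1. In part (b),

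$$\sigma^2\le4\kappa^2=o(nm^2/M)=o(nm),$$

so Theorem 2 applies.

For the last assertion, (C2) and $\sigma^2=o(nm)$ show that $y_1/\sqrt{v_{11}}$ is asymptotically standard normal. Hence (C4) forces $\Delta\ge\sqrt{v_{11}}\ge\sqrt\ell$ for large $n$. Now $r_0\to0$ gives

$$(M/m)^2=o(nm/\Delta)=o(\sqrt{nm}),$$

which is $o(n^2)$ when $m=O(n^3)$. $\square$

*Proof of Proposition 1.* Fix $\delta>0$ and put $x=\hat\alpha-\alpha$. There is a constant $C$ such that, for large $n$, the following event $\mathcal E$ has probability at least $1-\delta$: the estimator exists, $\|x\|_\infty\le Cr_0$, and $|\mu''|\le C\phi_3$ on all the segments in (C6). On $\mathcal E$, Taylor's formula gives

$$|g_{ij}(x_i+x_j)|\le C^2\phi_3r_0\,(|x_i|+|x_j|).$$

So (6.4) holds with $H$ built from the constant entries $k_{ij}=C^2\phi_3r_0$, $i\ne j$. For this matrix, $\|H\|_\infty=O(\phi_3r_0/m)=o(\sqrt{m/M})$. Run Steps 1–3 with $\|H\|_\infty$ in place of $\eta$. Since $\delta$ is arbitrary, we again obtain $\sqrt{v_{ii}}\,x_i=y_i/\sqrt{v_{ii}}+o_p(1)$, and Step 4 completes the proof. $\square$
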